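# Particle Lower Bounds for Sliced Kernelized Stein Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced kernelized Stein discrepancies were designed for high dimensions, and they drive particle algorithms such as sliced Stein variational gradient descent. We study how small *any* algorithm can make them. Fix a kernel such as the RBF kernel, and a dissipative target on $\mathbb R^D$ whose score grows at most linearly, with dimension-free constants. Allow $N$ particles with arbitrary positions and probability weights. For large $D$ and $D^2\le N\le\mathrm{poly}(D)$, we prove that the max sliced kernelized Stein discrepancy (maxSKSD) is at least $D^2/(N\,\mathrm{polylog}\,D)$. Its averaged and single-slice variants are at least of order $D/N$ for $D\le N\le\mathrm{poly}(D)$. On well-conditioned log-concave targets, independent samples attain the rates $D^2/N$ and $D/N$, so Monte Carlo is optimal in these ranges up to logarithmic and constant factors respectively. For these targets and the RBF kernel, $e^{\Theta(D)}$ particles are necessary and sufficient to improve the exponent of $N$ by a fixed amount.

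## 1 Introduction

Stein discrepancies measure the quality of a sample using only the score function of the target. The kernelized Stein discrepancy (KSD) has a closed form (Liu et al., 2016; Chwialkowski et al., 2016; Gorham & Mackey, 2017), so it can also be used to *construct* samples by moving, selecting or reweighting particles. Such particles can be far better than random ones. In fixed dimension and under regularity conditions, squared KSD $\tilde O(N^{-2})$ is attainable, against $N^{-1}$ for independent samples (Li et al., 2024).

To address the poor behaviour of KSD in high dimensions, Gong et al. (2021a) project the score on one direction and the test input on another. Optimizing the second direction gives maxSKSD, and the associated particle method is sliced Stein variational gradient descent (S-SVGD). They prove that the discrepancy vanishes only at the target. This leaves open how many particles are needed to make it small, and whether a better algorithm could need fewer than Monte Carlo does.

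We answer both questions through lower bounds that hold for every particle set and for each individual target in a broad class. The score $s$ need only satisfy $|s(x)|\le B(\sqrt D+|x|)$ and $x\cdot s(x)\le BD-|x|^2/B$ for a constant $B$. For a fixed kernel satisfying Assumption 1, nonnegative weights and large $D$, we prove the following.

- The averaged discrepancy SKSD and the single-slice discrepancy maxSKSD-rg are at least $cD/N$ for $D\le N\le\mathrm{poly}(D)$. They are at least $DN^{-1-o(1)}$ throughout $D\le N\le e^{o(D)}$ (Theorem 1).
- Optimizing one test direction per basis vector costs a further factor $D$: maxSKSD is at least $D^2/(N\,\mathrm{polylog}\,D)$ for $D^2\le N\le\mathrm{poly}(D)$ (Theorem 2).
- On well-conditioned log-concave targets, independent samples attain $D/N$ and $D^2/N$. With the RBF kernel, exponentially many weighted particles beat any given power of $N$ (Propositions 1 and 2).

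To our knowledge, no dimension-dependent lower bound for optimal particle sets in these discrepancies was known, even for a Gaussian target.

## 2 Background

### 2.1 Sliced Kernelized Stein Discrepancy

Let $p$ be a positive $C^1$ density on $\mathbb R^D$, with score $s=\nabla\log p$ and Stein operator $\mathcal Au=s\cdot u+\operatorname{div}u$. Let $k(z,z')=\int e^{it(z-z')}\kappa(t)\,dt$ be a kernel on $\mathbb R$. For unit vectors $r$ and $g$, the discrepancy $\Delta_{rg}$ of a distribution $q$ is the supremum of $\mathbb E_q\mathcal A(r f(g\cdot x))$ over the unit ball of the reproducing kernel Hilbert space of $k$. In Fourier form, Theorem 2 of Gong et al. (2021a) reads

$$\Delta_{rg}^2=\int|r\cdot\Phi(tg)|^2\kappa(t)\,dt,\qquad \Phi(\omega)=\mathbb E_q\big[(s(x)+i\omega)e^{i\omega\cdot x}\big].\tag{1}$$

Let $O$ be any orthonormal basis and let $\mathbb E_g$ be the uniform average over the sphere. Their three discrepancies are

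$$SK_o=\sum_{r\in O}\mathbb E_g\Delta^2_{rg},\qquad SK_{\max}=\sum_{r\in O}\sup_g\Delta^2_{rg},\qquad SK_{rg}=\sup_{r,g}\Delta^2_{rg}.$$

These are SKSD, maxSKSD, and maxSKSD-rg with one pair of directions. We also use $SK_*=\mathbb E_g\sup_r\Delta_{rg}^2$. Since $\Delta^2_{rg}$ is a positive semidefinite quadratic form in $r$,

$$SK_*\le SK_o\le SK_{\max}\le D\cdot SK_{rg},\qquad SK_*\le SK_{rg}.\tag{2}$$

### 2.2 Particle Approximations

Write $\mathcal Q_N$ for the probability measures with at most $N$ atoms. This class contains every iterate of SVGD (Liu & Wang, 2016) and S-SVGD with $N$ particles. It also contains the $N$-point outputs of Stein points (Chen et al., 2018), Stein thinning (Riabiz et al., 2022) and black-box importance sampling (Liu & Lee, 2017).

We evaluate the discrepancies at $q\in\mathcal Q_N$ itself. This gives the V-statistic, which measures the integration error of the particles. The U-statistic used in goodness-of-fit tests is a different quantity.

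## 3 Particle Lower Bounds

The assumptions are collected in Appendix A. Assumption 1 covers the RBF and inverse multiquadric kernels, Assumption 2 is the pair of score conditions above, and Assumption 3 is well-conditioned log-concavity. Constants $c,C>0$ depend only on the kernel, on $B$, and on the exponents $\alpha,\gamma$ where these appear. Throughout, $D$ exceeds a constant with the same dependence.

### 3.1 Averaged and Single Slices

We first describe the idea. The target is arbitrary, so we have no formulas for its moments. We work instead with the second-moment matrix of degree-$K$ polynomial features of the *particles*, which has rank at most $N$.

Stein's identity forces the spectrum of this matrix to spread. Roughly, if some spectral mass lies beyond the $n$-th eigenvalue, then a fixed fraction of it lies beyond the $(cDn/K)$-th. Repeating this step would contradict the rank bound, so the identity must fail at some $n\le CKN/D$. The test field that witnesses the failure is a radial field plus a low-rank correction, and its norm can be controlled. The number of steps is of order

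$$K_N=\frac{\log N}{\log(D/\log N)}.$$

**Theorem 1 (SKSD and maxSKSD-rg).** *Under Assumptions 1 and 2, if $D\le N\le e^{cD}$, then every $q\in\mathcal Q_N$ satisfies*

$$\min\{SK_o,SK_{rg},SK_{\max}\}\ \ge\ SK_*\ \ge\ \frac DN\,e^{-CK_N}.$$

For $N\le D^\alpha$ we have $K_N\le2\alpha$, so the bound is a constant multiple of $D/N$. For $N=e^{o(D)}$ we have $K_N=o(\log N)$, so it is $DN^{-1-o(1)}$.

### 3.2 Optimal Test Directions

Averaging over $g$ cannot give the right order for maxSKSD, because independent samples already achieve $SK_o\le CD/N$.

A Gaussian-damped polynomial can be built from plane waves in two ways. One can *reweight* Gaussian frequencies, or one can *displace* them slightly and differentiate in the displacement. The second construction is cheaper by a factor $\sqrt D$, up to logarithms. Its directions are no longer uniform, but a supremum over $g$ still controls them.

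We call a probability measure *localized* if it gives mass at least $1/(8B^2)$ to the ball $\{|x|\le8B^2\sqrt D\}$.

**Theorem 2 (maxSKSD).** *Fix $\alpha\ge1$. Under Assumptions 1 and 2, if $D\le N\le D^\alpha$, then for every basis $O$ and every $q\in\mathcal Q_N$,*

$$SK_{\max}\ \ge\ \min\Big\{c,\ \frac{D^2}{N(\log D)^C}\Big\}.$$

*If $q$ is localized, the bound holds without the minimum with $c$.*

### 3.3 Matching Constructions

**Proposition 1 (Monte Carlo).** *Under Assumptions 1 and 3, the empirical measure of $N\ge D$ independent samples from $p$ satisfies*

$$\mathbb E\,SK_o\le CD/N,\qquad \mathbb E\,SK_{rg}\le CD/N,\qquad\mathbb E\,SK_{\max}\le CD^2/N.$$

**Proposition 2 (Exponentially many particles).** *Fix $\gamma>1$ and an RBF kernel. Under Assumption 3, there are $N\in[D,e^{CD}]$ and $q\in\mathcal Q_N$ with $SK_{\max}\le N^{-\gamma}$.*

### 3.4 Applications

**Particle inference.** The bounds determine the number of particles that a given accuracy requires.

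**Corollary 1.** *Let Assumptions 1 and 3 hold, and fix $\alpha\ge1$ and $\gamma>1$.*

1. *For $D^{-\alpha}\le\epsilon\le c$, the least number of particles achieving $SK_o\le\epsilon$, or $SK_{rg}\le\epsilon$, is $\Theta(D/\epsilon)$. The least number achieving $SK_{\max}\le\epsilon$ lies between $D^2/(\epsilon(\log D)^C)$ and $CD^2/\epsilon$.*
2. *If $N\ge D$ and some $q\in\mathcal Q_N$ has $SK_{\max}\le N^{-\gamma}$, then $N\ge e^{cD}$.*

Thus, on these targets and at these accuracies, no change to the step size, slice optimizer or running time of S-SVGD can save more than a polylogarithmic factor in particles over independent sampling.

**Sliced MMD.** Gong et al. (2021a) also suggest slicing the maximum mean discrepancy (MMD). The same obstruction applies.

**Theorem 3 (Max sliced MMD).** *Fix $\alpha\ge1$. Under Assumptions 1 and 2, if $D\le N\le D^\alpha$, then every $q\in\mathcal Q_N$ satisfies*

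$$\sup_{|g|=1}\int\big|\mathbb E_qe^{itg\cdot x}-\mathbb E_pe^{itg\cdot x}\big|^2\kappa(t)\,dt\ \ge\ \frac{D}{N(\log D)^C}.$$

## 4 Related Work

**Sliced discrepancies.** Gong et al. (2021b) show that random slices suffice for validity with analytic kernels, and give a faster way to find good slices. Liu et al. (2022) and Hess-Childs et al. (2026) propose other projection-based particle methods, whose outputs our bounds also cover. Boedihardjo (2024) proves sharp bounds for *random* empirical measures in max-sliced Wasserstein distance.

**Faster than Monte Carlo.** Dwivedi & Mackey (2021), Xu et al. (2022) and Li et al. (2024) improve the Monte Carlo exponent for kernel discrepancies, with constants or logarithmic powers that depend on $D$. Corollary 1 shows that, for maxSKSD, such an improvement cannot begin before $N$ is exponential in $D$. The coreset lower bound of Phillips & Tai (2020) uses a specially constructed target, whereas ours hold for every target in the class. The minimax bounds of Cribeiro-Ramallo et al. (2025) concern the estimation of KSD from random data.

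**Cubature and ridge approximation.** Testing a quadrature rule on polynomials that vanish at its nodes is classical (Delsarte et al., 1977). So are bounds based on rank and positivity (Welch, 1974; Hinrichs et al., 2021). Those arguments use the moments or product structure of the integration problem. We obtain the required spectral information from Stein's identity, through a Cauchy–Schwarz step of Cramér–Rao type.

Plane-wave representations of ridge networks go back to Barron (1993). The idea of displacing a random direction by a Hermite polynomial of that direction is due to Bubeck et al. (2020), building on Andoni et al. (2014). They use it to memorize nearly orthogonal data with small weights. Lemma 5 adapts it to arbitrary particles and to Stein functionals.

## 5 Conclusion

For well-conditioned log-concave targets, a fixed kernel and polynomially small accuracy $\epsilon$, maxSKSD requires $\tilde\Theta(D^2/\epsilon)$ particles, and independent sampling achieves this. The lower bound needs only dissipativity and linear growth of the score. Our constants are not optimized, so the results describe scaling rather than thresholds at a particular dimension.

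Three questions remain. Can the logarithms in Theorem 2 be removed? Can signed weights do better? What happens for deep kernels, whose features are learned from the target?

## A Definitions and Assumptions

**Assumption 1 (Kernel).** The spectral density $\kappa$ is even, $\int(1+t^4)\kappa(t)\,dt<\infty$, and $\kappa(t)\ge ae^{-bt^2}$ for some $a,b>0$.

By monotonicity of (1), Theorems 1 and 2 also hold if the kernel depends on $r$, $g$ and $q$, provided $a$ and $b$ do not. This covers adaptive bandwidths that stay in a fixed compact subset of $(0,\infty)$.

**Assumption 2 (Growth and dissipativity).** For some $B\ge1$ and all $x$, we have $|s(x)|\le B(\sqrt D+|x|)$ and $x\cdot s(x)\le BD-|x|^2/B$.

Multimodal targets are allowed, for example any mixture of Gaussians $\mathcal N(\mu_i,I)$ with $\max_i|\mu_i|=O(\sqrt D)$.

**Assumption 3 (Well-conditioned target).** The mode of $p$ is the origin, and $B^{-1}I\preceq-\nabla^2\log p\preceq BI$. This implies Assumption 2.

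Set $B_1=8B^2$, $R=4B_1$ and $S(x)=11B(\sqrt D+|x|)$.

**Polynomials.** Give real polynomials in $y\in\mathbb R^D$ the inner product for which the monomials $y^\iota/\sqrt{\iota!}$ are orthonormal, where $\iota$ runs over multi-indices. Write $\|f\|$ for the norm. For a vector field, squared norms of components are summed.

Let $h_f$ be obtained from $f$ by replacing these monomials with the corresponding orthonormal Hermite polynomials. For $\xi\sim\mathcal N(0,I)$ and $f$ homogeneous of degree $m$,

$$\mathbb E[h_f(\xi)h_{f'}(\xi)]=\langle f,f'\rangle,\qquad\mathbb E[h_f(\xi)e^{it\xi\cdot y}]=(it)^mf(y)e^{-t^2|y|^2/2}.\tag{3}$$

**Standard facts.** We use the following.

- *Stein's identity.* $\mathbb E_p\mathcal Au=0$ if $u$ is $C^1$ and both $u$ and $\mathcal Au$ are $p$-integrable.
- *Hypercontractivity.* A polynomial $X$ of degree $m$ in Gaussian variables has $\|X\|_{L^n}\le n^{m/2}\|X\|_{L^2}$ for $n\ge2$.
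- *Markov's inequality for polynomials.* If $\deg f\le M$, then $\sup_{[-1,1]}|f^{(n)}|\le M^{2n}\sup_{[-1,1]}|f|$.
- *Anderson's inequality.* For a centred Gaussian vector $Z$, the quantity $\mathbb E|Z+x|^{-1}$ is largest at $x=0$.

## B SKSD Related Lemmas and Theorems

### B.1 Test Fields Controlled by Slices

**Lemma 1 (One slice).** *Let $W(\omega)=2(a|\omega|)^{-1/2}e^{8b|\omega|^2}$. For any continuous $\Psi:\mathbb R^D\to\mathbb C$, any $\omega\ne0$ and $g=\omega/|\omega|$,*

$$\int_0^4|\Psi(t\omega)|\,dt\le W(\omega)\Big(\int|\Psi(tg)|^2\kappa(t)\,dt\Big)^{1/2}.$$

*Proof.* Apply Cauchy–Schwarz, rescale $t$ by $|\omega|$, and use $\kappa\ge ae^{-16b|\omega|^2}$ on $[0,4|\omega|]$. ∎

**Lemma 2 (Reweighted frequencies).** *Let $\omega\sim\mathcal N(0,\sigma^2I/D)$ with $R^{-2}\le\sigma^2\le D/(256b)$. Let $V$ be a real vector field, let $\varphi$ be a bounded complex function, and set $u(x)=\int_0^4\varphi(t)\,\mathbb E[V(\omega)e^{it\omega\cdot x}]\,dt$. For $q\in\mathcal Q_N$,*

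$$|\mathbb E_q\mathcal Au|\le Ce^{C\sigma^2}\|\varphi\|_\infty\,(\mathbb E|V|^2)^{1/2}\,SK_*^{1/2}.$$

*Proof.* We have $\mathbb E_q\mathcal Au=\mathbb E\int_0^4\varphi(t)\,V(\omega)\cdot\Phi(t\omega)\,dt$. By Lemma 1, its modulus is at most $\|\varphi\|_\infty\mathbb E[\,|V|\,W\sup_r\Delta_{rg}]$. The direction $g$ is uniform and independent of $|\omega|$, so $\mathbb E[W^2\sup_r\Delta_{rg}^2]=\mathbb E[W^2]\,SK_*$. Also

$$\mathbb E W^2\le\frac4a\Big(\frac{D}{\sigma^2(D-2)}\Big)^{1/2}\Big(1-\frac{64b\sigma^2}D\Big)^{-D/4}\le Ce^{C\sigma^2}.$$

Cauchy–Schwarz completes the proof. ∎

**Lemma 3 (Localization).** *Under Assumptions 1 and 2, the target $p$ is localized. If $q\in\mathcal Q_N$ is not localized, then $SK_*\ge c$.*

*Proof.* Put $\nu=|x|^2/D$ and $u(x)=xf(\nu)$, where

$$f(\nu)=\int_0^1te^{-t^2\nu/2}\,dt=\frac{1-e^{-\nu/2}}\nu.$$

Since $f$ decreases, dissipativity gives

$$\mathcal Au/D\le(B+1)f(\nu)-(1-e^{-\nu/2})/B.$$

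The right side is at most $B$ everywhere, and at most $-1/(2B)$ when $\nu>B_1^2$. A measure $\mu$ that is not localized therefore has $\mathbb E_\mu\mathcal Au\le-D/(4B)$.

Both $u$ and $\mathcal Au$ are bounded, so Stein's identity excludes $\mu=p$. For $\mu=q$, apply Lemma 2 with $\sigma=1$, $V=D\omega$ and $\varphi=-i\mathbf 1_{[0,1]}$. It gives $|\mathbb E_q\mathcal Au|\le CD\,SK_*^{1/2}$. ∎

### B.2 Spreading of the Moment Spectrum

**Parameters.** Fix $\delta\in(0,1)$ with $2\delta+32BR^2\sqrt\delta\le1/16$. For $D\le N\le e^{cD}$, set

$$C_1=\log_2\frac{2B_1}\delta,\qquad K=\lceil5C_1K_N\rceil,\qquad G=\frac{\delta D}{32K},\qquad\ell=R\sqrt{D/K},\qquad y=x/\ell.$$

If $c$ is small, then $1\le K_N\le\log N$ and $K\le6C_1\log N$. Decreasing $c$ further ensures

$$K\le D,\qquad\ell^2\ge\max\{1,256b\},\qquad G/2\ge(D/\log N)^{1/2}\ge2.\tag{4}$$

**Weight.** Let $\rho$ be the probability density on $[4,5]$ proportional to $((\beta-4)(5-\beta))^K$. Define

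$$\chi(x)=\int\rho(\beta)e^{-\beta|y|^2}\,d\beta.$$

Then $e^{-5|y|^2}\le\chi\le e^{-4|y|^2}$ and $|\nabla\chi|\le10|x|\chi$. By Assumption 2, every real $C^1$ field $u$ satisfies

$$\mathcal A(\chi u)\ge\chi\,(\operatorname{div}u-S|u|).\tag{5}$$

**Features.** Let $P$ be an orthogonal projection of rank $D'\ge D/2$. Choose coordinates in which it keeps the first $D'$ entries. Let $\psi(x)=(y^\iota/\sqrt{\iota!})_\iota$, where $|\iota|\le K$ and $\iota$ is supported on those entries. Then

$$1\le|\psi|^2=\sum_{j\le K}\frac{|Py|^{2j}}{j!}\le e^{|y|^2}.$$

For any matrix $E$, the coefficient of $y^\mu/\sqrt{\mu!}$ in $\psi^TE\psi$ is $\sum_{\iota+\iota'=\mu}E_{\iota\iota'}\binom\mu\iota^{1/2}$. Since $\sum_\iota\binom\mu\iota\le4^K$, Cauchy–Schwarz gives

$$\|\psi^TE\psi\|^2\le4^K\|E\|_F^2.\tag{6}$$

Define matrices $J_d$ by $(J_dz)_\iota=\sqrt{\iota_d}\,z_{\iota-e_d}$ for $d\le D'$, and $J_d=0$ otherwise. Then $\ell\,\partial_{x_d}\psi=J_d\psi$, and

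$$\sum_dJ_dJ_d^T=\operatorname{diag}(|\iota|)\preceq KI,\qquad\sum_dJ_d^TJ_d=\operatorname{diag}\big((D'+|\iota|)\mathbf 1_{|\iota|<K}\big).\tag{7}$$

In particular, $\|\sum_dr_dJ_d\|_{\rm op}\le\sqrt K$ for every unit vector $r$.

For a probability measure $\mu$, let $H=\mathbb E_\mu[\chi\psi\psi^T]$. List its eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros, and put $\tau(n)=\sum_{i>n}\lambda_i$.

**Lemma 4 (Spread spectrum or a witness).** *If $\mu$ is localized, then either $\tau(N)\ge4^{-K}$, or there is a field*

$$u=Py\sum_{j<K}\frac{|Py|^{2j}}{j!}-w(y)\tag{8}$$

*with the following properties.*

1. *$w$ is a polynomial field in $Py$ of degree at most $2K$, with $\|w\|^2\le e^{CK}N$ and $|w(0)|\le\sqrt K$.*
2. *$|\partial_r(r\cdot u)|\le2K|\psi|^2/\ell$ for every unit $r$, where $\partial_r=r\cdot\nabla_x$.*
3. *$\mathbb E_\mu[\chi(\operatorname{div}u-S|u|)]\ge4^{-K-1}D/\ell$.*

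*Proof.* **Step 1: choosing a scale.** Choose powers of two $1=m_0<m_1<\dots<m_L$, where $m_L$ is the least power of two exceeding $N$. Every ratio $m_{j+1}/m_j$ is the largest power of two not exceeding $G$, except that the first ratio may be smaller. Since $N\ge D>G$, we have $L\ge2$. By (4),

$$m_{L-1}\le4N/G,\qquad L\le1+\frac{\log 2N}{\log(G/2)}\le5K_N\le K/C_1.$$

Write $\tau_j=\tau(m_j-1)$. Localization gives

$$\tau_0\ge\mathbb E_\mu\chi\ge B_1^{-1}e^{-5K/16}\ge B_1^{-1}2^{-K}.$$

The choice of $C_1$ gives $\delta^L\ge2B_12^{-K}$. Hence $\delta^L\tau_0\ge2\cdot4^{-K}$.

If $\tau_{j+1}>\delta\tau_j$ for all $j<L$, then $\tau(N)\ge\tau_L\ge4^{-K}$ and we are done. Otherwise, let $j$ be the first index with $\tau_{j+1}\le\delta\tau_j$. Put $n=m_j-1$, $n'=m_{j+1}-1$ and $T=\tau_j$. Then

$$T\ge2\cdot4^{-K},\qquad\tau(n')\le\delta T,\qquad\lambda_{n+1}\le\frac{2T}{\delta m_j}.\tag{9}$$

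The last inequality is clear if $j=0$. For $j\ge1$ it follows from $\tfrac12m_j\lambda_{m_j}\le\tau_{j-1}<T/\delta$.

**Step 2: the field.** Fix an ordered eigenbasis $(v_i)$ of $H$. Let $Q$ and $Q'$ project onto the eigenvectors with $i>n$ and $i>n'$ respectively. Define

$$u_d=\psi^TQ'J_dQ\psi.$$

The operator norm bound after (7) gives property 2, and also

$$|u|\le\sqrt K\,|Q'\psi|\,|Q\psi|.\tag{10}$$

Write $Q'J_dQ=J_d-E_d$, where $E_d=J_d(I-Q)+(I-Q')J_dQ$. Since $\psi^TJ_d\psi=\frac12\partial_{y_d}|\psi|^2$, we obtain (8) with $w_d=\psi^TE_d\psi$. The two summands of $E_d$ are orthogonal in the Frobenius inner product. Thus (7) gives

$$\sum_d\|E_d\|_F^2\le(D+K)n+Kn'\le3Dm_j\le CKN.$$

Property 1 follows from (6) and from (10) at the origin.

**Step 3: the divergence.** Differentiating and integrating,

$$\ell\,\mathbb E_\mu[\chi\operatorname{div}u]=\sum_d\operatorname{tr}(J_d^TJ_dQH)-\sum_d\operatorname{tr}\big(J_d^T(I-Q')J_dQH\big)+\sum_d\operatorname{tr}(Q'J_dQJ_dH).$$

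Here $0\preceq QH\preceq H$ and $QH\preceq\lambda_{n+1}I$. The block of $H$ with $|\iota|=K$ has trace $\mathbb E_\mu[\chi|Py|^{2K}]/K!\le4^{-K}$. By (7) and (9), the first sum is therefore at least $D'(T-4^{-K})\ge DT/4$.

The second sum is at most $\lambda_{n+1}Kn'\le2TKG/\delta=DT/16$.

The third sum equals $\sum_{i>n'}\lambda_i\sum_d\langle J_d^Tv_i,QJ_dv_i\rangle$. By Cauchy–Schwarz and (7), its modulus is at most $\tau(n')\sqrt{K(D+K)}\le2\delta DT$.

**Step 4: the score term.** We have $S^2\le(22BR)^2D\max\{1,|y|^2/K\}$ and $\chi|\psi|^2\le e^{-3|y|^2}$. Splitting at $|y|^2=K$ gives

$$\mathbb E_\mu[\chi S^2|Q\psi|^2]\le(22BR)^2D\,(T+e^{-3K})\le(32BR)^2DT.$$

Also $\mathbb E_\mu[\chi|Q'\psi|^2]=\tau(n')\le\delta T$. By (10) and Cauchy–Schwarz,

$$\ell\,\mathbb E_\mu[\chi S|u|]\le32BR^2\sqrt\delta\,DT.$$

By the choice of $\delta$, Steps 3 and 4 give $\ell\,\mathbb E_\mu[\chi(\operatorname{div}u-S|u|)]\ge DT/8$. With (9), this proves property 3. ∎

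### B.3 Proof of Theorem 1

By Lemma 3 and $N\ge D$, we may assume that $q$ is localized. Apply Lemma 4 with $\mu=q$ and $P=I$. Since $H$ has rank at most $N$, we have $\tau(N)=0$, so the field $u$ exists. By (5),

$$\mathbb E_q\mathcal A(\chi u)\ge e^{-CK}\sqrt D.$$

For $j\le K$, integration by parts gives

$$\chi\,\frac{|y|^{2j}}{j!}=\int_4^5\frac{\rho^{(j)}(\beta)}{j!}\,e^{-\beta|y|^2}\,d\beta.$$

Cauchy's estimate on discs of radius one gives $|\rho^{(j)}|/j!\le(2K+1)16^K$.

By (8), $\chi u$ is thus a sum of at most $3K+1$ fields $f(y)\int_4^5\tilde\rho(\beta)e^{-\beta|y|^2}d\beta$ with $|\tilde\rho|\le e^{CK}$. Here $f$ is either the field $y$, with $\|y\|^2=D\le N$, or a homogeneous part of $w$.

Substitute $\beta=t^2/2$ and use (3). Each field then has the form in Lemma 2, with $\omega=\xi/\ell$, $\sigma^2=K/R^2$, $V=h_f(\xi)$ and $\|\varphi\|_\infty\le e^{CK}$. Therefore

$$\mathbb E_q\mathcal A(\chi u)\le e^{CK}\sqrt N\,SK_*^{1/2}.$$

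Comparing the two bounds and using $K\le CK_N$ and (2) proves the theorem. ∎

## C maxSKSD Related Theorems

In this appendix $D\le N\le D^\alpha$, so $K\le C$ and $\ell\asymp\sqrt D$.

### C.1 Displacing the Frequencies

For $A\succeq0$ with $\operatorname{tr}A\le\eta_0:=\min\{1,1/(256b)\}$, define

$$|x|_A^2=|y|^2+x^TAx,\qquad\chi_A(x)=\int\rho(\beta)e^{-\beta|x|_A^2}\,d\beta.$$

For a homogeneous polynomial $f$ of degree $m$, let $\Gamma_f$ be the Gram matrix of $\partial_{y_1}f,\dots,\partial_{y_D}f$. Its trace is $m\|f\|^2$. If $f$ depends only on $Py$, then $\Gamma_f=P\Gamma_fP$.

Given $q\in\mathcal Q_N$, let $\mathcal L$ be either $F\mapsto\mathbb E_q\mathcal A(Fr)$ for a unit vector $r$, or $F\mapsto\mathbb E_qF-\mathbb E_pF$. In both cases

$$|\mathcal L(F)|\le C\sqrt D\,\sup_x\,(1+|y|)(|F|+|\nabla F|).\tag{11}$$

Put $\varepsilon^2=\sup_{|g|=1}\int|\mathcal L(e^{itg\cdot x})|^2\kappa(t)\,dt$.

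**Lemma 5 (Displaced frequencies).** *Let $f$ be homogeneous of degree $m\le2K$, let $0\le j\le K$, and suppose that $\Gamma_f\preceq\theta^2A$ with $\theta>0$. Then $F=\chi_A|Py|^{2j}f(y)$ satisfies*

$$|\mathcal L(F)|\le(\log D)^C\Big(\frac\theta{\sqrt D}+|f(0)|\Big)(\varepsilon+D^{-\alpha}).$$

*Proof.* Let $M=\lceil C_2\log D\rceil$ with $C_2$ sufficiently large. The constants $C$ in Steps 1–3 do not depend on $C_2$.

**Step 1: representation.** Take independent $\xi,\xi'\sim\mathcal N(0,I)$ and $\zeta\sim\mathcal N(0,I/(2\ell^2)+A)$. Set

$$\omega_1=\frac{\xi}{\sqrt2\,\ell},\qquad\omega=\omega_1+\zeta,\qquad v=\frac{h_{\nabla_y f}(\xi)}{\theta M^m},\qquad v'=\frac{P\xi'}{\ell M}.$$

Suppose first that $m\ge1$. By (3) and Euler's identity $y\cdot\nabla_y f=mf$,

$$\mathbb E\big[(v\cdot x)(v'\cdot x)^{2j}e^{it\omega\cdot x}\big]=\frac{\ell\,m\,(2j-1)!!}{\theta M^{m+2j}}\Big(\frac{it}{\sqrt2}\Big)^{m-1}|Py|^{2j}f(y)\,e^{-t^2|x|_A^2/2}.$$

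By Lagrange interpolation in $\lambda$, the monomial $XY^{2j}$ is a fixed linear combination of the powers $(\lambda X+Y)^{2j+1}$ at $2j+2$ fixed points $\lambda\in[-1,1]$. Substituting $\beta=t^2/2$, we find that $F$ is $(\theta/\ell)M^{m+2j}$ times a sum of at most $C$ functions

$$F_z(x)=\int_2^4\varphi(t)\,\mathbb E\big[(itz\cdot x)^ne^{it\omega\cdot x}\big]\,dt.$$

Here $|\varphi|\le C$, $z=\lambda v+v'$ and $n=2j+1$. If $m=0$, then $F=f(0)M^{2j}F_z$ with $z=v'$ and $n=2j$. It therefore suffices to prove

$$|\mathcal L(F_z)|\le CM^{2n}(\varepsilon+D^{-\alpha}).\tag{12}$$

By (3), $\mathbb E[h_{\nabla_y f}h_{\nabla_y f}^T]=\Gamma_f\preceq\theta^2A$. Hypercontractivity gives the first bound below. Applying it to the coordinate vectors and using Minkowski's inequality gives the second:

$$\|z\cdot x\|_{L^{2M}}\le CM^{-1/2}|x|_A\le|x|_A,\qquad\big\||z|\big\|_{L^{2M}}\le CM^{-1/2}\le1/e.\tag{13}$$

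In particular, $\mathbb P(|z|>1)\le e^{-2M}$.

**Step 2: finite displacements.** Let $\bar z=z\mathbf 1_{|z|\le1}$. For $h\in[-1,1]$, define

$$\Lambda(h)=\mathbb E\int_2^4\varphi(t)\,\mathcal L\big(e^{it(\omega+h\bar z)\cdot x}\big)\,dt.$$

The vector $\zeta$ contains an independent $\mathcal N(0,I/(2\ell^2))$ summand, so Anderson's inequality gives $\mathbb E|\omega+h\bar z|^{-1}\le C$. The covariance $I/\ell^2+A$ of $\omega$ has trace at most $C$ and operator norm at most $1/(128b)$. Hence

$$\mathbb Ee^{16b|\omega+h\bar z|^2}\le e^{32b}\,\mathbb Ee^{32b|\omega|^2}\le C.$$

By Cauchy–Schwarz, $\mathbb EW(\omega+h\bar z)\le C$. Lemma 1 now gives $|\Lambda(h)|\le C\varepsilon$.

**Step 3: differentiation.** Integrating out $\zeta$ produces the factor

$$Y(x)=\exp\big(-t^2|y|^2/4-t^2x^TAx/2\big).$$

For $t\in[2,4]$ it satisfies $Y\le e^{-|x|_A^2}$ and $|\nabla Y|\le C|x|_AY$. We have

$$\Lambda^{(l)}(h)=\int_2^4\varphi(t)\,\mathcal L(Z_l)\,dt,\qquad Z_l(x)=Y(x)\,\mathbb E\big[(it\bar z\cdot x)^le^{it(\omega_1+h\bar z)\cdot x}\big].$$

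Using (13), $|\bar z|\le1$, $\mathbb E|\omega_1|^2\le C$ and Cauchy–Schwarz,

$$|Z_M|+|\nabla Z_M|\le C^M(1+|x|_A)^{M+1}e^{-|x|_A^2}.$$

By (11), $|\Lambda^{(M)}|\le\sqrt D\,(CM)^{M/2}$. On $[-1,1]$, the function $\Lambda$ therefore differs from its Taylor polynomial of degree $M-1$ at zero by at most

$$\sqrt D\,(CM)^{M/2}/M!\le\sqrt D\,e^{-M}\le D^{-\alpha}.$$

Markov's inequality for this polynomial, together with Step 2, gives

$$|\Lambda^{(n)}(0)|\le M^{2n}(C\varepsilon+D^{-\alpha}).$$

It remains to remove the truncation, which matters only if $n\ge1$. The difference $\mathcal L(F_z)-\Lambda^{(n)}(0)$ is obtained by applying $\int\varphi(t)\mathcal L(\cdot)\,dt$ to

$$Y(x)\,\mathbb E\big[\mathbf 1_{|z|>1}(itz\cdot x)^ne^{it\omega_1\cdot x}\big].$$

By Hölder's inequality and (13), this function and its gradient are bounded by $Ce^{-M}(1+|x|_A)^{n+1}e^{-|x|_A^2}$. By (11), the difference is at most $CD^{-\alpha}$. This proves (12). ∎

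Lemma 5 requires the extra damping $e^{-\beta x^TAx}$. On a suitable subspace, that damping has little effect.

**Lemma 6 (Damping).** *For every probability measure $\mu$ there is an orthogonal projection $P$ of rank at least $D/2$ with the following property. Whenever $A=PAP\succeq0$ and $\operatorname{tr}A\le\eta\le\eta_0$,*

$$0\le\mathbb E_\mu[(\chi-\chi_A)|\psi|^2]\le C\sqrt\eta.$$

*Proof.* The matrix $\mathbb E_\mu[\chi xx^T]$ has trace at most $\ell^2$. Let $P$ project onto its eigenvectors with eigenvalue at most $2\ell^2/D$. Then $P$ has rank at least $D/2$, and $\mathbb E_\mu[\chi\,x^TAx]\le C\eta$. Now use $0\le\chi-\chi_A\le\chi\sqrt{5x^TAx}$, Cauchy–Schwarz and $\chi|\psi|^4\le1$. ∎

### C.2 Proof of Theorem 2

If $q$ is not localized, Lemma 3 and (2) give $SK_{\max}\ge c$. Otherwise, take $P$ from Lemma 6 and $u$ from Lemma 4, both with $\mu=q$.

**The test field.** For $r\in O$, let $w_{r,m}$ be the homogeneous parts of $r\cdot w$. For a small constant $\eta\le\eta_0$, define

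$$T_r=1+2K\|r\cdot w\|^2,\qquad A_r=\frac\eta{T_r}\Big(Prr^TP+\sum_m\Gamma_{w_{r,m}}\Big),\qquad\tilde u=\sum_{r\in O}\chi_{A_r}\,(r\cdot u)\,r.$$

Then $A_r=PA_rP$, $\operatorname{tr}A_r\le\eta$ and $\sum_rT_r\le CN$.

**Lower bound.** We have

$$\mathcal A\tilde u=\sum_r\chi_{A_r}\partial_r(r\cdot u)+\sum_r\big(\chi_{A_r}\,r\cdot s+\partial_r\chi_{A_r}\big)(r\cdot u).$$

Since $|A_rx|\le(x^TA_rx)^{1/2}$ and $\sqrt\nu\,e^{-4\nu}\le1$ for $\nu\ge0$, we have $|\partial_r\chi_{A_r}|\le10\chi\,(|r\cdot x|+1)$. By Cauchy–Schwarz over $r$, the second sum has modulus at most $\chi S|u|$.

In the first sum, replace $\chi_{A_r}$ by $\chi$. By property 2 of Lemma 4 and by Lemma 6, this changes the expectation by at most $C\sqrt\eta\,D/\ell$. For small $\eta$, property 3 gives

$$\mathbb E_q\mathcal A\tilde u\ge\big(4^{-K-1}-C\sqrt\eta\big)D/\ell\ge c\sqrt D.\tag{14}$$

**Upper bound.** By (8), $r\cdot u$ is a combination, with coefficients bounded by one, of at most $3K+1$ terms $|Py|^{2j}f(y)$. Here $f$ is $r\cdot Py$ or some $w_{r,m}$. Each such $f$ satisfies $\Gamma_f\preceq(T_r/\eta)A_r$.

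Write $\varepsilon_r=\sup_g\Delta_{rg}$, so that $\sum_r\varepsilon_r^2=SK_{\max}$. Lemma 5 and Cauchy–Schwarz give

$$\begin{aligned}\mathbb E_q\mathcal A\tilde u&\le(\log D)^C\sum_r\Big(\sqrt{T_r/D}+|r\cdot w(0)|\Big)(\varepsilon_r+D^{-\alpha})\\&\le(\log D)^C\sqrt{N/D}\,\big(SK_{\max}^{1/2}+D^{1/2-\alpha}\big).\end{aligned}$$

Comparing with (14),

$$SK_{\max}^{1/2}+D^{1/2-\alpha}\ge\frac{D}{\sqrt N(\log D)^C}.$$

Since $N\le D^\alpha$, the term $D^{1/2-\alpha}$ is less than half the right side for large $D$. Squaring completes the proof. ∎

### C.3 Proof of Theorem 3

The target is localized by Lemma 3. Apply Lemmas 6 and 4 with $\mu=p$. If the field $u$ existed, (5) would give $\mathbb E_p\mathcal A(\chi u)>0$, contradicting Stein's identity. Hence $\tau(N)\ge4^{-K}$.

Let $\Pi$ project onto the span of the vectors $\psi(x_i)$, where the $x_i$ are the atoms of $q$. Put

$$U=|(I-\Pi)\psi|^2=\sum_{j\le K}\frac{|Py|^{2j}}{j!}-w,\qquad w=\psi^T\Pi\psi.$$

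Then $U$ vanishes at every atom. Since $\Pi$ has rank at most $N$, we have $\mathbb E_p[\chi U]=\operatorname{tr}((I-\Pi)H)\ge\tau(N)$. Also $|w(0)|\le1$, and $\|w\|^2\le4^KN$ by (6).

Let $w_m$ be the homogeneous parts of $w$. Set $\theta^2=2K4^KN/\eta$ and $A=\theta^{-2}\sum_m\Gamma_{w_m}$, so that $A=PAP$ and $\operatorname{tr}A\le\eta$. As $0\le U\le|\psi|^2$, Lemma 6 gives $\mathbb E_p[\chi_AU]\ge c$ for a small constant $\eta$. On the other hand, $\mathbb E_q[\chi_AU]=0$.

Apply Lemma 5 to each term of $U$, with $\mathcal L=\mathbb E_q-\mathbb E_p$. This yields

$$c\le(\log D)^C\sqrt{N/D}\,(\varepsilon+D^{-\alpha}).$$

The contribution of $D^{-\alpha}$ tends to zero, and $\varepsilon^2$ is the quantity in the theorem. ∎

## D Proofs for the Constructions

We use Gaussian concentration for strongly log-concave measures (Bakry et al., 2014, Chapter 5). Under Assumption 3, every 1-Lipschitz $f$ satisfies $\|f-\mathbb E_pf\|_{L^m(p)}\le C\sqrt m$ for $m\ge1$. Integration by parts gives $\mathbb E_ps=0$ and $\mathbb E_p|s|^2\le BD$.

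Translating coordinates multiplies $\Phi$ by a phase. In the next two proofs we may therefore assume $\mathbb E_px=0$.

### D.1 Proof of Proposition 1

Fix $t$. For $r,g$ in the unit ball, $X_{rg}=r\cdot\Phi(tg)$ is the average of $N$ independent copies of

$$Z_{rg}=(r\cdot s+it\,r\cdot g)e^{itg\cdot x}.$$

These have mean zero by Stein's identity. Put $d=|r-r'|+|g-g'|$. Concentration and Hölder's inequality give $\|Z_{rg}-Z_{r'g'}\|_{L^m}\le C(1+t^2)md$. Bernstein's inequality for sub-exponential variables then gives

$$\|X_{rg}-X_{r'g'}\|_{L^m}\le C(1+t^2)\big(\sqrt{m/N}+m/N\big)d.$$

The index set has $2^{-l}$-nets of size at most $e^{CD(l+1)}$. Link each net point to a nearest point of the previous net, starting from $X_{00}=0$. Taking $m=CD(l+1)$ shows that the largest increment at level $l$ has $L^2$ norm at most $C(1+t^2)2^{-l}(l+1)\sqrt{D/N}$. Summing over $l$,

$$\mathbb E\sup_{r,g}|r\cdot\Phi(tg)|^2\le C(1+t^4)D/N.$$

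Integration against $\kappa$ bounds $SK_{rg}$. It also bounds $SK_o$, because $|\Phi|^2\le2\sup_r|r\cdot\Phi|^2$. The bound on $SK_{\max}$ follows from (2). ∎

### D.2 Proof of Proposition 2

The Richter–Tchakaloff theorem states that the integrals of any $m$ $p$-integrable functions are reproduced by a probability measure with at most $m+1$ atoms (Bayer & Teichmann, 2006).

Let $n=LD$ for an integer $L$ chosen below. Apply the theorem to $|s|^2$ and to all $x^\iota$ and $s_dx^\iota$ with $|\iota|\le2n$. This gives $q\in\mathcal Q_N$ with

$$N=(D+1)\binom{D+2n}{D}+2\le(CL)^D.$$

Let $T$ be the Taylor polynomial of $e^{itg\cdot x}$ of degree $n-1$ in $x$. By Stein's identity and the matched integrals,

$$r\cdot\Phi(tg)=(\mathbb E_q-\mathbb E_p)\big[(r\cdot s+it\,r\cdot g)(e^{itg\cdot x}-T)\big].$$

The remainder is at most $|tg\cdot x|^n/n!$, and both measures have $\mathbb E(g\cdot x)^{2n}\le(Cn)^n$. By Cauchy–Schwarz,

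$$|r\cdot\Phi(tg)|\le2(\sqrt{BD}+|t|)\,(Ct^2/n)^{n/2}.$$

For $t^2\le cn$, the last factor is at most $e^{-n/2}$. For larger $t$, use $|r\cdot\Phi(tg)|\le\sqrt{BD}+|t|$ and the Gaussian tail of $\kappa$. Together these give $SK_{\max}\le CD^2e^{-cLD}$. Since $N\le(CL)^D$, this is at most $N^{-\gamma}$ once $L$ is a sufficiently large constant. ∎

### D.3 Proof of Corollary 1

Proposition 1 gives the upper bounds in part 1. In particular, each least particle number $N$ is at most $D^{\alpha+3}$. Apply Theorems 1 and 2 with $\max\{N,D\}$ in place of $N$. For $\epsilon$ below a small constant, they force $N>D$ and then give the stated lower bounds.

For part 2, either $N>e^{cD}$, or Theorem 1 gives $(\gamma-1)\log N\le CK_N$. The latter inequality is equivalent to $\log N\ge De^{-C/(\gamma-1)}$. ∎
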